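# The Budgeted Maximum Coverage Problem with Many Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In maximum coverage with group budgets, the sets have costs and are divided into groups. Each group has its own budget, and there may also be an overall budget. With a single budget, or with unit costs, the best approximation ratio is $1-\frac1e$. The same ratio was conjectured for the submodular generalized assignment problem, which contains the version without an overall budget. We refute this conjecture and, for monotone submodular objectives given by a value oracle, determine the best ratio to within $0.004$. We give a randomized polynomial time algorithm with expected ratio $0.58$, and we show that ratio $0.584$ cannot be reached with polynomially many queries. For explicitly given set systems, we show that some constant ratio below $1-\frac1e$ is NP-hard to achieve.

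## 1 Introduction

The *group budget problem* is defined over a set $I$ of $n$ items with costs $c_i$, partitioned into groups $I_g$. Group $g$ has a budget $L_g$, and there is an overall budget $L$, which may be infinite. A set $S\subseteq I$ is feasible if $c(S\cap I_g)\le L_g$ for every $g$ and $c(S)\le L$. We seek a feasible set maximizing a nonnegative monotone submodular function $f$, given by a value oracle. In the *coverage version*, the items are sets of weighted elements and $f(S)$ is the weight of their union.

The coverage version with one group is the budgeted maximum coverage problem. Khuller, Moss and Naor [KMN99] gave a $(1-\frac1e)$-approximation for it, which is optimal unless $P=NP$ [F98]. Their motivating application is to build facilities that capture the largest market share. If every region pays for its own facilities while clients cross regional borders, one obtains the group budget problem.

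The problem also captures the *submodular generalized assignment problem* (SGAP). There, items are packed into bins, the size of an item depends on its bin, and a monotone submodular function of the set of packed items is maximized. Making one copy of each item for each bin reduces SGAP to the group budget problem with $L=\infty$. Conversely, the latter is the case of SGAP in which each item fits in only one bin.

The ratio $1-\frac1e$ has survived many generalizations, in some cases up to an arbitrarily small $\epsilon$. It holds for monotone submodular functions under one budget [S04], under any fixed number of budgets [KST13], and under a matroid constraint [CCPV11], which includes group budgets with unit costs. Fairstein, Kulik, Naor, Raz and Shachnai [FKNRS22] proved it for any number of bins when sizes do not depend on the bin, and conjectured that it holds for SGAP. For generalized assignment with linear profits it can even be exceeded [FV06].

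Much less was known for group budgets with general costs. Chekuri and Kumar [CK04] introduced the coverage version and obtained ratio $\frac1{12}$, which Farbstein and Levin [FL17] improved to $\frac15$. When $L=\infty$, the continuous greedy algorithm of [CCPV11], using the algorithm of [S04] inside each group, gives a ratio arbitrarily close to $1-e^{-(1-1/e)}\approx0.468$. We know of no better ratio.

In this paper we give a randomized polynomial time algorithm for the group budget problem whose expected value is at least $0.58$ times the optimum. We also show that ratio $0.584$ cannot be achieved with $2^{o(\sqrt n)}$ value queries, even when $L=\infty$. Thus the conjecture of [FKNRS22] is false, and the best ratio for both problems lies between $0.58$ and $0.584$. For the explicit coverage version we prove NP-hardness of ratio $1-\frac1e-\epsilon_0$, for a constant $\epsilon_0>0$ that we do not compute. The exact thresholds remain open, and the exponent in our running time is a very large constant.

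The main new tool is a continuous process that places the small items of one candidate solution in the room left over by other candidates. The surrounding ideas are known. We enumerate valuable items as in [KMN99, KST13], and bound the optimum by marginal values along a Poisson process as in [CCPV07]. The lower bounds build on [V13] and [F98, FLT04].

Section 2 presents the process for one group. Section 3 derives the algorithm for $L=\infty$, and Section 4 adds the overall budget. Section 5 contains the lower bounds.

## 2 The Process for a Single Group

We write $f(A\mid R)=f(A\cup R)-f(R)$ and $x_+=\max(x,0)$. Items of cost zero can always be taken, so we assume that costs are positive integers and budgets are integers. When working inside a group, we add $\frac12$ to its budget and scale the budget to $1$. The feasible subsets of the group are then those of cost less than $1$.

For a vector $w$ with entries in $[0,\infty]$, let $P(w)$ be the random set containing each item $i$ independently with probability $1-e^{-w_i}$. Let $[T]$ be the vector equal to $\infty$ on $T$ and $0$ elsewhere. For a monotone submodular function $h$, put $H(w)=\mathbb E\,h(P(w))$. Then $\partial_iH(w)=\mathbb E\,h(i\mid P(w))$. For $w'\le w$ and $a\ge0$, submodularity gives

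$$H(w+a)-H(w)\le H(w'+a)-H(w'),\qquad 0\le\nabla H(w)\le\nabla H(w').\tag{1}$$

Let $s(x)$ be a random variable with density proportional to $e^s$ on $[0,x]$, where $s(0)=0$. Integrating the derivative of $e^sH(w+sy)$ gives

$$e^xH(w+xy)-H(w)=(e^x-1)\,\mathbb E\big[H(w+s(x)y)+y\cdot\nabla H(w+s(x)y)\big].\tag{2}$$

Fix a group. We are given a distribution $(p_j)$ over $k$ *classes*. Class $j$ consists of a set $T_j$ with residual budget $r_j=1-c(T_j)>0$, and a finite vector $y_j\ge0$ with $c\cdot y_j\le r_j$. It represents a solution that takes $T_j$ and spends the residual budget fractionally.

The natural rounding takes $T_j\cup P(y_j)$ with probability $p_j$. If $y_j$ covers an element fractionally exactly once, this class covers it with probability only $(1-\frac1e)p_j$. When many groups share the element, the result is the ratio $0.468$ mentioned above. To do better, we also use $y_j$ in outcomes that belong to other classes.

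Let $\lambda=0.868$, $\delta=1-\lambda=0.132$, $\eta=10^{-4}$ and $t_j=\lambda p_j$. Number the classes so that $r_1\le\dots\le r_k$, and put $r_{k+1}=1$. We call $1,\dots,k+1$ *levels*, and $k+1$ the *top* level. Let $\gamma_{lj}=\min(1,r_l/r_j)$ if $r_l\ge\eta r_j$, and $\gamma_{lj}=0$ otherwise. Define

$$v_l=\sum_jt_j\gamma_{lj}y_j,\qquad z_l=\sum_jt_j\min(1,r_j/r_l),\qquad D=z_{k+1}=\sum_jt_jr_j .$$

Then $v_1\le\dots\le v_{k+1}$, $\;c\cdot v_l\le r_lz_l$, and $0<D\le z_l\le\lambda$.

Time is denoted by $\tau\in[0,1]$, and $\sigma=1-\tau$ is the remaining time. Let $Z(\sigma)$ be the piecewise linear function with $Z(0)=0.5$, $Z(\frac12)=0.67$ and $Z(1)=0.985$. Put

$$E(z,\sigma)=0.48\,(Z(\sigma)-z)_+,\qquad M=\frac{D}{1-e^{D-1}},$$

$$N(\sigma)=0.48\Big[M\,(Z(\sigma)-D)_++\tfrac12(Z(\sigma)-M)_+^2\Big].$$

Suppressing $\sigma$, let

$$E_j=E(z_j,\sigma),\qquad N_j=N-\sum_{d>j}t_dE_d,\qquad \xi_j=\ln(N_j/N_{j-1}),$$

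with $\xi_j=0$ if $t_jE_j=0$.

The process is a probability distribution that changes with time. A state is a level $l$ together with a vector $\tau v_l+u$, where the *extra part* $u\ge0$ stays fixed. Thus a state moves with velocity $v_l$. It is *plain* if it is marked as having no extra part. All states are plain at $\tau=0$, and mass is transferred by two rules.

* **Rule A.** Let $\pi_l$ be the current total mass of level $l$. For each class $j$ and level $l$, remove plain mass from level $\min(l,j)$ at rate $t_j\pi_l$. Put it on level $j$ with extra part $[T_j]+(1-z_j)y_j$.
* **Rule B.** Remove plain mass from each level $j\le k$ at rate $t_jE_j$, and from the top level at rate $N_0$. Put all of it, at total rate $N$, on the top level with extra part $\sum_j\xi_jy_j$.

Transferred mass is no longer plain. The initial masses are chosen so that at $\tau=1$ we have $\pi_j=t_j$ for $j\le k$ and $\pi_{k+1}=\delta$. Let $W(\tau)$ be the vector of a random state at time $\tau$.

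Lemmas 1–3 show that the process is well defined. The first lemma contains all the numerical work behind the constant $\lambda$. Let

$$J(z,\sigma)=(\lambda-z)e^{\sigma z}+0.24\int_0^\sigma e^{(\sigma-s)z}(Z(s)-z)_+^2\,ds .$$

This is the solution of $\partial_\sigma J=zJ+\int_z^\infty E(z',\sigma)\,dz'$ with $J(z,0)=\lambda-z$.

**Lemma 1:** (i) For $z\in[0,\lambda]$ and $\sigma\in[0,1]$, we have $J(z,\sigma)+\eta\le1-e^{z-1}+E(z,\sigma)$.

(ii) The number $\bar N=\int_0^1N(\sigma)\,d\sigma$ is at most $\delta$. If $D\ge0.8$, it is at most $0.06$.

**Proof:** (i) Put $V=J-1+e^{z-1}+0.48z$. We must show that $V+\eta\le0.48\max(Z,z)$. The function $V$ is convex in $\sigma$, since $\partial_\sigma J$ is nondecreasing in $\sigma$.

The function $V(z,0)$ is convex in $z$, with $V(0,0)<0.236$ and $V(0.67,0)<0.239$. Hence $V(z,0)+\eta\le0.48Z(0)$ for $z\le0.67$. Also, $V(z,0)-0.48z$ is decreasing, so $V(z,0)+\eta\le0.48z$ for $z\ge0.67$.

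The integrand in $J$ is continuously differentiable in $z$, with second derivative at most $2e^{\sigma z}$. Therefore

$$\partial_z^2V\le e^{\sigma z}\big[\sigma^2(\lambda-z)-1.52\sigma+e^{(1-\sigma)z-1}\big].$$

For $\sigma\in\{\frac12,1\}$ the bracket is convex in $z$ and negative at $z=0$ and $z=\lambda$. So $V(\cdot,\frac12)$ and $V(\cdot,1)$ are concave. To within $10^{-5}$, their values are as follows.

| $\sigma$ | $z$ | $V(z,\sigma)$ | $0.48Z(\sigma)$ |
|---|---|---|---|
| $1/2$ | $0.53,\ 0.55,\ 0.57$ | $0.32064,\ 0.32071,\ 0.32062$ | $0.3216$ |
| $1$ | $0.43,\ 0.45,\ 0.47$ | $0.47114,\ 0.47153,\ 0.47136$ | $0.4728$ |

By concavity, the two maxima are below $0.3209$ and $0.4720$. Thus $V+\eta\le0.48Z$ at both times, for all $z$.

Convexity in $\sigma$ now gives $V+\eta\le0.48Z$ whenever $\sigma\ge\frac12$ or $z\le0.67$. For $z\ge0.67$, the inequality $V+\eta\le0.48z$ holds at $\sigma=0$ and $\sigma=\frac12$, and hence in between.

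(ii) Write $\bar N=0.48(Q_1+Q_2)$, where $Q_1=M\int_0^1(Z-D)_+$ and $Q_2=\frac12\int_0^1(Z-M)_+^2$. We show that $Q_1+Q_2\le0.275$. Note that $M$ increases with $D$, so $Q_2$ is nonincreasing in $D$.

If $D\le0.3$, then $M\le2D$, and so $M(Z-D)+\frac12(Z-M)^2\le\frac12Z^2$. The integral of $\frac12Z^2$ is below $0.26$.

If $0.3\le D\le0.5$, then $Q_1=M(0.70625-D)$. Hence $Q_1\le C$ is equivalent to $g_C(D)\ge0$, where

$$g_C(D)=C(1-e^{D-1})-D(0.70625-D).$$

For $C\le1$ we have $g_C''\ge1$. For $C=0.2736$ we have $g_C(0.43)>8\cdot10^{-5}$ and $|g_C'(0.43)|<2\cdot10^{-3}$, so $g_C$ is positive throughout. Moreover, $g_{0.2578}(0.34)>0$ and $g_{0.2684}(0.38)>0$, while both functions are negative at $0.43$. By convexity they are positive to the left of $0.34$ and $0.38$, respectively. Evaluating $Q_2$ at left endpoints, we get the following upper bounds.

| $D$ | $Q_1$ | $Q_2$ |
|---|---|---|
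| $[0.30,0.34]$ | $0.2578$ | $0.0157$ |
| $[0.34,0.38]$ | $0.2684$ | $0.0059$ |
| $[0.38,0.50]$ | $0.2736$ | $0.0012$ |

If $D\ge0.5$, then $M>1$ and $Q_2=0$. The logarithmic derivative of $M$ is $\frac1D+\frac1{e^{1-D}-1}\le\frac2{1-D}$. Since $Z$ is convex and increasing, the mean of $Z-D$ over $\{Z>D\}$ is at most $\frac{1-D}2$. So the logarithmic derivative of $\int(Z-D)_+$ is at most $-\frac2{1-D}$, and $Q_1$ is nonincreasing. Finally, $Q_1<0.121$ at $D=0.8$. □

We use the next observation twice. Fix levels $j<l$ and put $\zeta_j=z_l+\sum_{j\le d<l}t_d(1-r_d/r_l)$. Comparing terms shows that $z_j\ge\zeta_j$. Since $E$ is nonincreasing in $z$,

$$\sum_{j\le d<l}t_d\Big(1-\frac{r_d}{r_l}\Big)E_d\le\int_{z_l}^{\zeta_j}E(z,\sigma)\,dz.\tag{3}$$

**Lemma 2:** We have $N_0\ge0$. There are numbers $\hat\xi_j$, independent of time, such that

$$0\le\xi_j\le\hat\xi_j,\qquad\sum_jr_j\hat\xi_j=1-D,\qquad\frac{t_j}M\le\hat\xi_j\le\frac{t_j}{M-D}.$$

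**Proof:** We suppress $\sigma$. For every $\zeta\ge D$,

$$D\,E(D)+\int_D^\zeta E+(M-D)E(\zeta)\le N.\tag{4}$$

Indeed, the left side vanishes if $Z\le D$, and it is constant for $\zeta\ge Z$. For $\zeta=D+x\le Z$ it equals $0.48[M(Z-D)+x(Z-M)-x^2/2]$, which is at most $N$.

Let $D_j=\sum_{d\ge j}t_dr_d$, so that $D_j\le D<M$. By (3) with $l=k+1$,

$$\sum_{d\ge j}t_dE_d\le D_jE(D)+\int_D^{\zeta_j}E.$$

Together with (4), this gives

$$N_{j-1}\ge(D-D_j)E(D)+(M-D)E(\zeta_j)\ge(M-D_j)E_j\ge0.$$

Hence $\xi_j\le\ln(1+\frac{t_j}{M-D_j})$. Since $r\ln(1+x)\le\ln(1+rx)$ for $r\in[0,1]$, we may take

$$\hat\xi_j=\frac1{r_j}\ln\frac{M-D_{j+1}}{M-D_j}.$$

The sum $\sum_jr_j\hat\xi_j$ telescopes to $\ln\frac M{M-D}=1-D$. The last two bounds hold because $r_j\hat\xi_j$ is the integral of $1/x$ over a subinterval of $[M-D,M]$ of length $t_jr_j$. □

**Lemma 3:** All masses in the process are nonnegative. We have $W(0)=0$. At time $1$, a state on level $j\le k$ has the form $[T_j]+w$ with $c\cdot w\le r_j$, and a state $w$ on the top level satisfies $c\cdot w\le1$.

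**Proof:** In terms of the remaining time, the rules give

$$\frac{d\pi_j}{d\sigma}=\pi_j\sum_{d>j}t_d+t_jE_j-t_j\sum_{l<j}\pi_l\quad(j\le k),\qquad\frac{d\pi_{k+1}}{d\sigma}=-\sum_jt_jE_j.\tag{5}$$

This linear system and the prescribed values at $\sigma=0$ determine the $\pi_l$, and their sum is always $1$. Let $o_l$ be the plain mass on level $l$. It suffices to show that $o_l\ge0$.

On the top level, $o_{k+1}=\delta-\bar N\ge0$ at $\sigma=0$, and its derivative in $\sigma$ is $N_0\ge0$. For $j\le k$ we have $o_j=\pi_j-\tau t_j$, which vanishes at $\sigma=0$. If the masses of all higher levels are nonnegative, then

$$\frac{do_j}{d\sigma}=\pi_j\sum_{d>j}t_d+t_jE_j+t_j\sum_{l\ge j}\pi_l\ \ge\ o_j\sum_{d\ge j}t_d .$$

So $o_j\ge0$, by downward induction on $j$.

At time $1$ no plain mass remains on level $j\le k$. Its state is $[T_j]+v_j+(1-z_j)y_j$, and the finite part costs at most $r_jz_j+(1-z_j)r_j=r_j$. By Lemma 2, a top state costs at most $D+(1-D)$. □

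A state on level $l$ receives a fraction $\gamma_{lj}$ of class $j$ through its velocity. The next lemma bounds the fraction that is missing. Put $b_j=1-e^{z_j-1}$.

**Lemma 4:** At all times, $\sum_l\pi_l(1-\gamma_{lj})\le b_j+E_j$.

**Proof:** The left side is at most $U+\eta$, where $U=\sum_{l<j}\pi_l(1-r_l/r_j)$. Put $r_0=0$, and for $0\le l<j$ let

$$\omega_l=\frac{r_{l+1}-r_l}{r_j},\qquad G_l=\sum_{d\le l}\pi_d,\qquad\theta_l=\sum_{d>l}t_d .$$

Then $\sum\omega_l=1$, $\sum\omega_lG_l=U$ and $\sum\omega_l\theta_l=z_j$. Summing (5) gives $dG_l/d\sigma=\theta_lG_l+\sum_{d\le l}t_dE_d$.

The sequence $G_l$ is nondecreasing and $\theta_l$ is nonincreasing. By Chebyshev's sum inequality and (3),

$$\frac{dU}{d\sigma}\le z_jU+\sum_{d<j}t_d\Big(1-\frac{r_d}{r_j}\Big)E_d\le z_jU+\int_{z_j}^\infty E(z,\sigma)\,dz .$$

At $\sigma=0$ we have $U=\lambda-z_j$. Hence $U\le J(z_j,\sigma)$, and Lemma 1(i) completes the proof. □

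We can now prove the inequality that replaces the greedy step.

**Lemma 5:** For each $\tau$ and $j$ there is a random vector $a_j\ge[T_j]$, jointly distributed with $W=W(\tau)$, such that for every monotone submodular $h$,

$$\frac d{d\tau}\mathbb E\,H(W)\ \ge\ \sum_jt_j\,\mathbb E\big[H(W+a_j)-H(W)+y_j\cdot\nabla H(W+a_j)\big].$$

**Proof:** Let $l$ be the level of $W$. Put

$$\beta_j=\tau v_j+[T_j],\qquad \mu_j=\tau v_{k+1}+\sum_{d\le j}\xi_dy_d,$$

and define the random vectors $\beta_j'=\beta_j+s(1-z_j)y_j$ and $\mu_j'=\mu_{j-1}+s(\xi_j)y_j$, independently of the state. Consider the nonnegative numbers

$$B_j=\mathbb E\big[H(\beta_j')-H(\beta_j)+y_j\cdot\nabla H(\beta_j')\big],\qquad C_j=\mathbb E\big[H(\mu_j')-H(\tau v_j)+y_j\cdot\nabla H(\mu_j')\big].$$

We first compute the derivative. The motion of the states contributes $\sum_jt_j\mathbb E[\gamma_{lj}\,y_j\cdot\nabla H(W)]$.

By (2), $H(\beta_j+(1-z_j)y_j)-H(\beta_j)=b_jB_j$. So Rule A contributes

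$$\sum_jt_j\Big(\mathbb E\big[H(\beta_j)-H(\tau v_{\min(l,j)})\big]+b_jB_j\Big).$$

Also by (2), $N_jH(\mu_j)-N_{j-1}H(\mu_{j-1})=t_jE_j\,(C_j+H(\tau v_j))$. Summing over $j$, Rule B contributes

$$NH(\mu_k)-N_0H(\mu_0)-\sum_jt_jE_jH(\tau v_j)=\sum_jt_jE_jC_j .$$

Next we define $a_j$. Let $a^0=[T_j]+\tau(v_j-v_{\min(l,j)})$. Since $W\ge\tau v_{\min(l,j)}$, we have $W+a^0\ge\beta_j$, and (1) gives

$$H(W+a^0)-H(W)\le H(\beta_j)-H(\tau v_{\min(l,j)}).$$

With probability $\gamma_{lj}$, let $a_j=a^0$. Otherwise let $a_j=a^0+s(1-z_j)y_j$ or $a_j=a^0+\mu_j'-\tau v_j$, with probabilities proportional to $b_j$ and $E_j$. By (1), the conditional expectation of

$$H(W+a_j)-H(W+a^0)+y_j\cdot\nabla H(W+a_j)$$

in these three cases is at most $y_j\cdot\nabla H(W)$, $B_j$ and $C_j$, respectively. By Lemma 4, the second case has overall probability at most $b_j$, and the third at most $E_j$. Each term is therefore bounded by the corresponding term of the derivative. □

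## 3 The Approximation Algorithm

In this section $L=\infty$. Let $OPT$ be the optimal value, and let $\epsilon>0$ be a small constant. We delete the items that are infeasible on their own, so that $f(I)\le n\cdot OPT$. We may assume that $f(I)>0$.

We use three standard facts.

*Ordering.* Order a set $S$, and let the *value* of an item be its marginal value with respect to its predecessors. Every $S'\subseteq S$ has $f(S')$ at least $f(\emptyset)$ plus the values of its items. In particular, if each item is deleted with probability at most $q$, the remaining set has expected value at least $(1-q)f(S)$.

*Trimming.* Suppose that pieces of cost at most $\epsilon K$ each have total cost $C>K$. Arrange them around a circle of length $C$, and delete those meeting a random arc of length $C-K$. The rest costs at most $K$, and each piece is deleted with probability at most $(C-K+\epsilon K)/C$.

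*Pipage rounding* [AS04, CCPV11]. Given $x\in[0,1]^I$, one can sample a set $Y$ with marginals $x$ and $c(Y)\le c\cdot x+\max\{c_i:x_i>0\}$, such that every submodular function has expectation at least as large as under independent rounding. One repeatedly takes a random step of mean zero that exchanges cost between two fractional coordinates, until one of them is integral. The multilinear extension is convex in such directions. The last fractional coordinate is rounded independently.

Let $\kappa=\lceil1/(\epsilon^2\eta)\rceil$. A *core* of a group is a feasible subset $T$ of the group with $|T|\le\kappa$. Cores of different groups are regarded as distinct. An item of the group is *small for* $T$ if $c_i\le\epsilon\eta r_T$, where $r_T=1-c(T)$. A feasible solution is *regular* if, in each group, it consists of a core and items that are small for that core.

**Lemma 6:** Some regular solution has value at least $(1-\epsilon)OPT$.

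**Proof:** Order an optimal solution group by group, and within each group greedily by marginal value. In each group let $T$ be the first $\kappa$ items, or all items if there are fewer. At most $1/(\epsilon\eta)$ of the other items are not small for $T$. Each carries at most a $1/\kappa$ fraction of the total value of the group. Deleting them loses at most $\epsilon\cdot OPT$. □

Let $\mathcal Q$ be the following polytope, whose number of coordinates $d_0$ is polynomial. For each core $T$ there is a number $p_T\ge0$, and these numbers sum to $1$ in each group. There is also a vector $x_T$ with entries in $[0,1]$, supported on the items small for $T$, with $c\cdot x_T\le r_Tp_T$. A regular solution corresponds to an integral point of $\mathcal Q$.

A point $q=(p,x)\in\mathcal Q$ defines classes in each group, with $y_T=x_T/p_T$, or $y_T=0$ if $p_T=0$. We run the process independently in all groups, obtaining vectors $W_g(\tau)$, and use it in two procedures.

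**Round**$(q)$. In each group, sample the final state. If it lies on level $l$, write it as $[T]+w$ with $c\cdot w\le r_l$, as in Lemma 3, where $T=\emptyset$ on the top level. Apply pipage rounding to the marginals $1-e^{-w_i}$ for $i\notin T$. Trim the result to cost $r_l$ if necessary, and add $T$.

**Bound**$(q)$. Sample $\tau\in[0,1]$ with density proportional to $e^{\lambda\tau}$. Sample the states $W_g(\tau)$ and the vectors $a_T$ of Lemma 5. Given these, sample $R=\bigcup_gP(W_g(\tau))$ and $A_T=P(a_T)$ independently. Return the affine function

$$\Lambda(p',x')=f(R)+\sum_T\Big[p'_T\,f(A_T\mid R)+\sum_ix'_{T,i}\,f(i\mid R\cup A_T)\Big].$$

Since $A_T\supseteq T$, submodularity shows that, for every outcome, $\Lambda$ is at least $f(O)$ at the point representing any regular solution $O$.

**Lemma 7:** The set $S=\mathrm{Round}(q)$ satisfies all group budgets. For $\Lambda=\mathrm{Bound}(q)$,

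$$\mathbb E\,f(S)\ge(1-2\epsilon)(1-e^{-\lambda})\,\mathbb E\,\Lambda(q).$$

**Proof:** Feasibility holds by construction. Let $\Psi(\tau)=\mathbb E\,f(\bigcup_gP(W_g(\tau)))$.

A state on level $l$ involves only classes with $\eta r_j\le r_l$. So every item in the support of $w$ costs at most $\epsilon r_l$. Since $1-e^{-w_i}\le w_i$, pipage rounding gives cost at most $(1+\epsilon)r_l$, and trimming deletes each item with probability at most $2\epsilon$. Applying the pipage guarantee one group at a time, and then the ordering fact, we get $\mathbb Ef(S)\ge(1-2\epsilon)\Psi(1)$.

The groups are independent, so $\Psi'(\tau)$ is a sum of one term per group. The term of group $g$ is the derivative in Lemma 5 for the function $h(A)=\mathbb Ef(A\cup\bigcup_{g'\ne g}P(W_{g'}(\tau)))$, with $h$ held fixed. Since $t_T=\lambda p_T$ and $t_Ty_T=\lambda x_T$, that lemma gives

$$\Psi'(\tau)\ge\lambda\big(\mathbb E[\Lambda(q)\mid\tau]-\Psi(\tau)\big).$$

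Using $\Psi(0)\ge0$ and integrating,

$$\Psi(1)\ge\int_0^1\lambda e^{-\lambda(1-\tau)}\,\mathbb E[\Lambda(q)\mid\tau]\,d\tau=(1-e^{-\lambda})\,\mathbb E\Lambda(q).\qquad\square$$

It remains to find a point $q$ at which its own bound is large. We use online gradient ascent.

**Algorithm 1:**

```
K ← ⌈(n·d₀/ε)²⌉;  q₁ ← any point of Q
For s = 1, ..., K do
    S_s ← Round(q_s)
    Λ_s ← Bound(q_s)
    q_{s+1} ← the point of Q nearest to q_s + ∇Λ_s / (f(I)·√K)
Output the set S_s of largest value
```

**Theorem 8:** For $L=\infty$ and a sufficiently small constant $\epsilon$, Algorithm 1 runs in polynomial time and outputs a feasible set of expected value at least $0.58\cdot OPT$. The same ratio holds for SGAP.

**Proof:** The diameter of $\mathcal Q$ is at most $\sqrt{d_0}$, and each gradient has norm at most $f(I)\sqrt{d_0}$. The regret bound for online gradient ascent [Z03] states that the total regret is at most the product of these two numbers and $\sqrt K$. That is, for every outcome and every $q^*\in\mathcal Q$,

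$$\frac1K\sum_s\Lambda_s(q_s)\ge\frac1K\sum_s\Lambda_s(q^*)-\frac{f(I)\,d_0}{\sqrt K}.$$

Take $q^*$ from Lemma 6. The right side is then at least $(1-2\epsilon)OPT$. Applying Lemma 7 conditionally on each $q_s$, the expected output value is at least $(1-2\epsilon)^2(1-e^{-\lambda})OPT$. We have $1-e^{-0.868}>0.5802$.

Each projection is a convex quadratic program. The masses solve the linear system (5), and all other distributions are explicit. Hence the sampling can be done in polynomial time with any inverse polynomial error, at an additional loss of $\epsilon\cdot OPT$. Trimming enforces feasibility exactly. The claim for SGAP follows from the reduction in Section 1. □

## 4 Adding the Overall Budget

The process uses the vectors $y_j$ more heavily than the fractional solution does, but it uses the sets $T_j$ less often. The saving pays for the excess.

**Lemma 9:** In each group, the expected cost of $\mathrm{Round}(q)$ is at most $\sum_jp_j\,(c(T_j)+c\cdot y_j)$.

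**Proof:** The final state uses $T_j$ with probability $t_j$. The expected coefficient of $y_j$ is at most $t_j(z_j+\delta)$ from the velocities, $t_j(1-z_j)$ from Rule A, and $\bar N\hat\xi_j$ from Rule B. Put $\rho_j=c\cdot y_j\le r_j$. It suffices to find numbers $m_j\ge(1+\delta)t_j+\bar N\hat\xi_j$ such that

$$\sum_j\big[t_j(1-r_j)+m_j\rho_j\big]\le\sum_j\big[p_j(1-r_j)+p_j\rho_j\big].\tag{6}$$

Note that $p_j=(1+\delta+\delta^2/\lambda)t_j$.

Suppose that $M\le\lambda/\delta$, and take $m_j=(1+\delta)t_j+\delta\hat\xi_j$. By Lemma 2, $m_j\ge p_j$, so it is enough to check (6) when $\rho_j=r_j$ for all $j$. The right side is then $1$, and the left side is $\lambda-D+(1+\delta)D+\delta(1-D)=1$.

Suppose that $M>\lambda/\delta$. Then $D>0.8$, so $\bar N\le0.06<\delta\lambda$. Also $M-D\ge\lambda^2/\delta$. Lemma 2 gives $\bar N\hat\xi_j\le\delta^2t_j/\lambda$, so we may take $m_j=p_j$, and (6) follows from $t_j\le p_j$. □

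**Theorem 10:** The group budget problem with an overall budget has a randomized polynomial time algorithm with expected approximation ratio $0.58$.

**Proof:** Here costs are in their original units. Order the groups of an optimal solution $O$ greedily by the marginal value of $O\cap I_g$, and order the items within each group greedily. Call the first $\lceil\epsilon^{-2}\rceil$ groups *heavy* and the others *light*.

In a heavy group, let $T$ be the first $\lceil1/\epsilon\rceil$ items and $Y$ the rest. Let $K_g$ be the largest power of $1+\epsilon$ that is at most $c(Y)$, or $0$ if $Y$ is empty. Sort $Y$ by decreasing ratio of value to cost, and keep the longest prefix of cost at most $K_g$. This loses at most a $2\epsilon$ fraction of the value of the group. What remains fits in the budget $L_g'=c(T)+\lfloor K_g\rfloor\le c(O\cap I_g)$.

We enumerate the heavy groups and their budgets $L'_g\le L_g$, for which there are polynomially many choices. Let $L'=L-\sum_{g\text{ heavy}}L_g'$, and discard choices with $L'<0$. Give each light group the budget $\min(L_g,\lfloor\epsilon L'\rfloor)$, and give the light groups a joint budget $L'$.

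Every solution of this new instance is feasible for the original one. For the correct choice, at most $1/\epsilon$ light groups of $O$ violate their new budgets, and each has value at most $\epsilon^2OPT$. So the new optimum satisfies $OPT'\ge(1-3\epsilon)OPT$. If $L'=0$, Theorem 8 and its proof apply directly. Assume that $L'>0$.

Run Algorithm 1 on the new instance, adding to $\mathcal Q$ the linear constraint that the fractional cost of the light groups is at most $L'$. The proof of Theorem 8 is unchanged. It shows that the sets $S_s$ have average expected value at least $(1-O(\epsilon))(1-e^{-\lambda})OPT'$, but they may exceed the joint budget.

Let $XL'$ be the cost of the light groups in $S_s$, and condition on $q_s$. By Lemma 9, $\mathbb EX\le1$. Since $X$ is a sum of independent terms in $[0,\epsilon]$, its variance is at most $\epsilon$. Hence $\mathbb E(X-1)_+\le\sqrt\epsilon$.

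If $X>1$, trim the light groups to cost $L'$, treating each group as one piece. Each is deleted with probability at most $(X-1+\epsilon)/X$. The light groups can be split into at most $3X$ bundles of cost at most $L'$. Each bundle is feasible together with the heavy groups, so $f(S_s)\le3X\cdot OPT'$. The expected loss is therefore at most $3(\sqrt\epsilon+\epsilon)OPT'$.

We output the best trimmed set over all choices. For small $\epsilon$, its expected value is at least $0.58\cdot OPT$. □

## 5 Lower Bounds

Both constructions have $L=\infty$. Each group must choose between one large item and many small ones. The large items are valuable enough that only some of the groups can use small items. On the small items an algorithm then loses twice: it cannot identify the right groups, and it cannot identify the right items inside a group. Put $\alpha=1-\frac1e$.

We use the smoothing lemma of Vondrák [V13], applied to the function $\min(|S|,1)$. It states that for every $d$ and $\epsilon>0$ there are $\theta>0$ and a function $\Phi_d:[0,1]^d\to\mathbb R_+$ with the following properties.

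* $\Phi_d$ is nondecreasing, and its gradient is nonincreasing in every coordinate.
* $|\Phi_d(x)-(1-\prod_j(1-x_j))|\le\epsilon$ for all $x$.
* If all coordinates of $x$ are within $\theta$ of their mean $\bar x$, then $\Phi_d(x)=\Phi_d(\bar x,\dots,\bar x)$.

**Theorem 11:** No randomized algorithm making $2^{o(\sqrt n)}$ value queries achieves expected ratio $0.584$ for the group budget problem, or for SGAP. This holds even with $L=\infty$, equal group budgets and two distinct costs.

**Proof:** Fix a small $\epsilon$ and then a large $d$, and let $m$ grow. There are $2m$ groups, each with budget $m$. Each group has $dm$ small items of cost $1$ and $d$ large items of cost $m$. Thus $n=\Theta(m^2)$.

Make the following hidden choices, uniformly and independently. Split the groups into two halves of size $m$. Split the small items of each group into $d$ parts of size $m$. Label the large items of each group bijectively, by $1,\dots,d$ in the first half and by $d+1,\dots,2d$ in the second.

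For a set $S$, let $x^g\in[0,1]^d$ list the fractions of the parts of group $g$ that lie in $S$. Let $u_1$ and $u_2$ be the averages of $\min(1,\Phi_d(x^g))$ over the two halves. Let $y\in[0,1]^{2d}$ list, for each label, the fraction of its $m$ items that lie in $S$. Define

$$f(S)=\tfrac12\Phi_2(u_1,u_2)+\tfrac12\Phi_{2d}(y).$$

A nondecreasing function with nonincreasing gradient, applied to monotone submodular functions, is monotone submodular. Truncation and averaging preserve this property too. So $f$ is monotone submodular.

Take one part in every group of the first half, and the item labeled $2d$ in every group of the second. This set is feasible and has value at least $1-2\epsilon$.

Let $\bar f$ be obtained by replacing, from the inside out, the arguments of each $\Phi$ by their mean. This function does not depend on the hidden choices. Fix $S$. By Hoeffding's inequality, including its version for sampling without replacement, the following holds with probability $1-2^{-\Omega(m)}$. All $x^g$ are within $\theta$ of the diagonal, the two half-averages of the resulting fixed values are within $\theta$ of their mean, and $y$ is within $\theta$ of the diagonal. In this event $f(S)=\bar f(S)$.

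Fix the random bits of an algorithm and run it on $\bar f$. By a union bound over its $2^{o(m)}$ queries and its output, with probability $1-o(1)$ it behaves identically on $f$ and outputs a set $S$ with $f(S)=\bar f(S)$.

Suppose that $S$ is feasible, and that a fraction $q$ of the groups contain no large item of $S$. In these groups $x^g$ has mean at most $1/d$, and in the others $x^g=0$. The mean of $y$ is $(1-q)/d$. For large $d$ we get

$$\bar f(S)\le1-U(q)+O(\epsilon),\qquad U(q)=\tfrac12(1-\alpha q)^2+\tfrac12e^{-2(1-q)}.$$

Now $U(0.555)>0.41604$, $|U'(0.555)|<0.001$ and $U''>0.39$. Hence $U>0.41603$ everywhere. The expected value of the output is at most $0.58397+O(\epsilon)+o(1)$, and the theorem follows. □

For explicit set systems we use Feige's reduction [F98], with the soundness for all solution sizes given by Feige, Lovász and Tetali [FLT04].

**Theorem 12** ([F98, FLT04])**:** For every $\epsilon>0$ there are integers $r\ge2$ and $\Delta$ such that the following is NP-hard. Given a system of $rt$ sets in which each element lies in at most $\Delta$ sets, distinguish between these cases.

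* (Yes) Some $t$ sets cover all elements.
* (No) For every $s\ge0$, any $st$ sets cover at most a fraction $1-e^{-s}+\epsilon$ of the elements.

By concavity, taking disjoint copies preserves both cases.

**Theorem 13:** There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate the coverage version within $1-\frac1e-\epsilon_0$, even with $L=\infty$.

**Proof:** From one instance of SAT we construct three systems, which are all Yes or all No instances. System $\mathcal A$ is given by Theorem 12 with error $0.01$, and has parameters $r,\Delta,t$. Systems $\mathcal B$ and $\mathcal C$ have error $\epsilon=1/(100r)$ and cover sizes $t_B$ and $t_C$. By taking disjoint copies of $\mathcal A$ and $\mathcal C$, we may assume that $t_C=(r-1)t$.

Create a group with budget $t_B$ for each of the $rt$ sets of $\mathcal A$. Every group has a small item of cost $1$ for each set of $\mathcal B$, and a large item of cost $t_B$ for each set of $\mathcal C$.

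There are two kinds of elements. An element of the first kind consists of an element $a$ of $\mathcal A$ and, for each set $g$ of $\mathcal A$ containing $a$, an element $b_g$ of $\mathcal B$. Its weight is its probability when these choices are uniform and independent. A small item of group $g$ covers it if $a\in g$ and the item's set contains $b_g$. Since $\Delta$ is constant, there are polynomially many such elements.

The elements of the second kind are those of $\mathcal C$, with equal weights summing to $r-1$. A large item covers the elements of its set.

In the Yes case, the $t$ groups in a cover of $\mathcal A$ each buy a cover of $\mathcal B$. The other $(r-1)t$ groups together buy a cover of $\mathcal C$. The value is $r$.

In the No case, suppose that $st$ groups buy no large item. Each of them covers a fraction $\alpha_g\le\alpha+\epsilon\le\frac23$ of the elements of $\mathcal B$. The covered weight of the first kind equals the expected fraction of $\mathcal A$ covered when each such $g$ is chosen independently with probability $\alpha_g$. By Jensen's inequality, this is at most

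$$1-e^{-2s/3}+0.01\le\frac12+\frac{s-1}e .$$

The last step holds because the maximum of $1-e^{-2s/3}-\frac{s-1}e$ is below $0.49$. The covered weight of the second kind is at most

$$(r-1)\Big(1-e^{-\frac{r-s}{r-1}}+\epsilon\Big)\le(r-1)(\alpha+\epsilon)-\frac{s-1}e,$$

using the tangent to $1-e^{-x}$ at $x=1$. The total is at most $\frac12+(r-1)(\alpha+\epsilon)<r\,(\alpha-\frac{0.12}r)$. The theorem follows with $\epsilon_0=0.12/r$. □

## References

[AS04] A. Ageev and M. Sviridenko. *"Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee"*, Journal of Combinatorial Optimization, vol. 8, 2004

[CCPV07] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. *"Maximizing a Submodular Set Function Subject to a Matroid Constraint"*, Proc. of IPCO, 2007

[CCPV11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. *"Maximizing a Monotone Submodular Function Subject to a Matroid Constraint"*, SIAM Journal on Computing, vol. 40, 2011

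[CK04] C. Chekuri and A. Kumar. *"Maximum Coverage Problem with Group Budget Constraints and Applications"*, Proc. of APPROX, 2004

[F98] U. Feige. *"A Threshold of ln n for Approximating Set Cover"*, Journal of the ACM, vol. 45, 1998

[FKNRS22] Y. Fairstein, A. Kulik, J. Naor, D. Raz and H. Shachnai. *"An Almost Optimal Approximation Algorithm for Monotone Submodular Multiple Knapsack"*, Journal of Computer and System Sciences, vol. 125, 2022; arXiv:2004.12224

[FL17] B. Farbstein and A. Levin. *"Maximum Coverage Problem with Group Budget Constraints"*, Journal of Combinatorial Optimization, vol. 34, 2017

[FLT04] U. Feige, L. Lovász and P. Tetali. *"Approximating Min Sum Set Cover"*, Algorithmica, vol. 40, 2004

[FV06] U. Feige and J. Vondrák. *"Approximation Algorithms for Allocation Problems: Improving the Factor of 1 − 1/e"*, Proc. of FOCS, 2006

[KMN99] S. Khuller, A. Moss and J. Naor. *"The Budgeted Maximum Coverage Problem"*, Information Processing Letters, vol. 70, 1999

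[KST13] A. Kulik, H. Shachnai and T. Tamir. *"Approximations for Monotone and Nonmonotone Submodular Maximization with Knapsack Constraints"*, Mathematics of Operations Research, vol. 38, 2013

[S04] M. Sviridenko. *"A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint"*, Operations Research Letters, vol. 32, 2004

[V13] J. Vondrák. *"Symmetry and Approximability of Submodular Maximization Problems"*, SIAM Journal on Computing, vol. 42, 2013

[Z03] M. Zinkevich. *"Online Convex Programming and Generalized Infinitesimal Gradient Ascent"*, Proc. of ICML, 2003
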